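\RequirePackage{fix-cm}
\documentclass{svjour3}
\smartqed
\usepackage{mathptmx,amssymb,amsmath}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The slowest power law for the residual of nonexpansive dynamics: exact exponents in dimensions $n\le 4$ and in odd dimensions $n\ge 9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The slowest power law for the residual of nonexpansive dynamics}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study how slowly the residual $\|x(t)-T(x(t))\|$ can decay along one trajectory of $-\dot x=x-T(x)$. Here $T$ is a nonexpansive self-map, with a fixed point, of an $n$-dimensional closed and convex subset of a Hilbert space. For $n=2m+1\ge 9$, the infimum of the exponents $\gamma$ for which the residual can be $t^{-\gamma+o(1)}$ is exactly $\min_{q\ge1}(q^m+2)/(2q^{m-1}+2)$. The infimum equals $1$ for $1\le n\le4$ and is at most $2^{-1/3}$ for $n\ge5$, so power laws slower than $1/t$ first appear in dimension five. In the remaining dimensions we give upper and lower estimates. The results also hold for the Krasnosel'ski\u{\i}--Mann iteration with a constant parameter. As an application, in odd dimensions $n\ge9$ we find the threshold above which the exponent $\beta$ allows a Tikhonov term $(1+t)^{-\beta}(x-y)$, with $y\notin\Fix T$, to lower the residual of some operator at all large times.
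\keywords{Nonexpansive operator \and Fixed point residual \and Lower bounds \and Tikhonov regularization}
\end{abstract}

\section{Introduction}\label{intro}

Let $\H$ be a real Hilbert space, let $D\subset\H$ be closed and convex, and let $T\colon D\to D$ be nonexpansive with $\Fix T\neq\emptyset$. This paper concerns the residual $\rho(t):=\|x(t)-T(x(t))\|$ of the dynamical system
\begin{equation}\label{flow}
\left\{
\begin{aligned}
-\dot x(t)&=x(t)-T(x(t)), & t\ge0,\\
x(0)&=x_0\in D.
\end{aligned}
\right.
\end{equation}
P\'erez-Aros and Vilches \cite[Propositions 2 and 3]{PV}, extending the case $D=\H$ treated by Bo\c{t} and Csetnek \cite{BotCsetnek}, showed that \eqref{flow} is well posed in $D$ and that
\begin{equation}\label{half}
\rho(t)\le t^{-1/2}\,d_{\Fix T}(x_0)\quad\text{for all }t>0.
\end{equation}
They use \eqref{flow} as the benchmark for a Tikhonov-like regularization, whose basic instance is
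\begin{equation}\label{tik}
\left\{
\begin{aligned}
-\dot z(t)&=z(t)-T(z(t))+(1+t)^{-\beta}(z(t)-y), & t\ge0,\\
z(0)&=x_0\in D,
\end{aligned}
\right.
\end{equation}
with $y\in D$ and $0<\beta<1$. The trajectories of \eqref{tik} converge strongly \cite[Theorem 1]{PV}, and Bo\c{t} and Nguyen \cite{BotNguyen} showed that regularization can also improve on the rate \eqref{half}. The set $D$ plays no role in \eqref{half}. We ask how far the exponent $1/2$ can be improved on a given $D$, when a single trajectory is required to be slow at all large times.

The discrete counterpart of \eqref{half} goes back to Br\'ezis and Lions \cite{BrezisLions}; see \cite{BaillonBruck,BravoCominetti} for normed spaces. In Hilbert spaces it is known to be sharp in two senses. Gu and Yang \cite{GuYang} proved that the worst case of the proximal point algorithm after $N$ steps is attained in the plane, by an operator that depends on $N$. Davis and Yin \cite{DavisYin} gave, for each $\gamma>1/2$, one orbit whose residual stays above a multiple of $N^{-\gamma}$, in an infinite-dimensional space. Faster rates are available under H\"older-type regularity of $T$ \cite{BLT,CET}, which we do not assume.

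Let $\gamma(D)$ be the infimum of the numbers $\gamma$ such that $\rho(t)=t^{-\gamma+o(1)}$ for some $T$ and $x_0$. Our main contribution (see Theorem \ref{main}) is the formula
\begin{equation*}
\gamma(D)=
\begin{cases}
1 & \text{if } 1\le\dim D\le4,\\[1mm]
\displaystyle\min_{q\ge1}\frac{q^m+2}{2(q^{m-1}+1)} & \text{if } \dim D=2m+1\ge9,
\end{cases}
\end{equation*}
together with $\gamma(D)\le2^{-1/3}$ when $\dim D\ge5$. For instance, $\gamma(D)=0.7429\ldots$ in dimension nine. In odd dimensions at least nine, the bound does not require $\rho$ to follow a power law: every trajectory satisfies $\liminf_{t\to+\infty}t^\gamma\rho(t)=0$ for all $\gamma<\gamma(D)$. The same number is then the threshold for the exponent $\beta$ in \eqref{tik} (see Theorem \ref{thm-tik}).

Our examples superpose ever slower plane rotations, as in \cite{DavisYin}. The operator is defined on one trajectory and then extended, as in Genel and Lindenstrauss \cite{GL}. The additional ingredient is one slowly decaying coordinate, whose contraction allows finitely many planes to be reused indefinitely. For the converse, we start from the near invariance of scalar products along an orbit, which is familiar from nonlinear ergodic theory \cite{BrezisBrowder} (see also \cite{DS}). We combine it with a Littlewood--Paley decomposition and a discrete form of Bohr's inequality.

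Section \ref{prelim} fixes the notation and relates \eqref{flow} to the Krasnosel'ski\u{\i}--Mann iteration. Section \ref{slow} contains the examples and Section \ref{bounds} the matching bound. Section \ref{four} treats dimensions up to four. In Section \ref{appl} we deduce the values of $\gamma(D)$ and compare \eqref{flow} with \eqref{tik}. We close with the cases that remain open.

\section{Notation and preliminaries}\label{prelim}

Throughout, $D$ is nonempty, closed and convex, and $\dim D$ is the dimension of its affine hull. We write $|\cdot|$ for Euclidean and Hermitian norms. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For $m\ge1$ and $q\ge1$, set
\begin{equation*}
G_m(q):=\frac{q^m+2}{2(q^{m-1}+1)},\qquad g_m:=\min_{q\ge1}G_m(q),\qquad \hat g_m:=\min_{q\ge1}\max\{G_m(q),q^{1-m}\}.
\end{equation*}
We will use that $G_m>1/2$ and that
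\begin{equation}\label{sign}
(q^{m-1}+1)\,(\gamma-G_m(q))=(\gamma-q/2)\,q^{m-1}-(1-\gamma).
\end{equation}

\begin{lemma}\label{constants}
We have $g_1=g_2=g_3=3/4$, $\hat g_2=2^{-1/3}$ and $\hat g_3=2^{-2/5}$. For $m\ge4$,
$$\hat g_m=g_m=\frac{m\,q_m}{2(m-1)},$$
where $q_m>1$ solves $q^m+mq=2(m-1)$. Moreover, $g_m=\frac12+\frac{1+\log m}{2m}+o(1/m)$.
\end{lemma}
\begin{proof}
The derivative $G_m'(q)$ has the sign of $q^m+mq-2(m-1)$. Also, $G_m(q)\ge q^{1-m}$ if and only if $q\ge\bar q:=2^{1/(2m-1)}$. For $m\le3$ the function $G_m$ is increasing, which gives the first assertions. For $m\ge4$ its minimizer is $q_m$, and $G_m'(q_m)=0$ gives the value of $g_m$.

To get $\hat g_m=g_m$ we need $\bar q\le q_m$, that is, $\bar q^{\,m}+m\bar q\le2(m-1)$. The left side is less than $5.91$ for $m=4$, and less than $2+(m+1)\le 2(m-1)$ for $m\ge5$. Finally, $q_m\le(2m)^{1/m}\to1$. Hence $q_m^m\sim m$ and $q_m=1+(\log m+o(1))/m$. \qed
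\end{proof}

We also consider the Krasnosel'ski\u{\i}--Mann iteration
\begin{equation}\label{km}
x_{j+1}=(1-\lambda)x_j+\lambda T(x_j),\qquad \lambda\in(0,1)\text{ fixed},
\end{equation}
whose residual is $\rho(j):=\|x_j-T(x_j)\|$. For both \eqref{flow} and \eqref{km}, the residual is nonincreasing.

\begin{definition}\label{def}
A positive residual $\rho$
\begin{enumerate}
\item has \emph{order} $\gamma$ if $\rho(t)=t^{-\gamma+o(1)}$ as $t\to+\infty$;
\item is \emph{steady} if $\rho(2t)\ge t^{-o(1)}\rho(t)$ as $t\to+\infty$.
\end{enumerate}
\end{definition}
A residual that has an order is steady. The next lemma allows us to build examples only for \eqref{flow} and to prove bounds only for \eqref{km}.

\begin{lemma}\label{sampling}
Let $x(\cdot)$ solve \eqref{flow} and let $h>0$. Then $x_j:=x(jh)$ satisfies \eqref{km} with $\lambda=1-e^{-h}$ and with $T$ replaced by a nonexpansive operator $T_h\colon D\to D$ that fixes $\Fix T$. If $h=1/2$, then $\rho(j/2)/4\le\|x_{j+1}-x_j\|\le\rho(j/2)/2$, where $\rho$ is the residual of $x(\cdot)$.
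\end{lemma}
\begin{proof}
The solution maps $S_\tau\colon D\to D$ of \eqref{flow} are nonexpansive, because $\operatorname{Id}-T$ is monotone. By variation of constants, $S_h=(1-\lambda)\operatorname{Id}+\lambda T_h$ with $T_h:=\lambda^{-1}\int_0^he^{\tau-h}\,T\circ S_\tau\,d\tau$. The last assertion follows by integrating $\|\dot x(t+\tau)\|\le\rho(t)$ and $\|\dot x(t+\tau)-\dot x(t)\|\le2\tau\rho(t)$ over $\tau\in[0,1/2]$. \qed
\end{proof}

\section{Slow trajectories in closed and convex sets}\label{slow}

In this section, we construct a slow trajectory from $m$ planes and one line.

\begin{theorem}\label{thm-example}
Let $m\ge2$, $\dim D\ge2m+1$ and $\hat g_m<\gamma<1$. There exist a nonexpansive operator $T\colon D\to D$ with a fixed point and $x_0\in D$ such that the residual of \eqref{flow} satisfies $\rho(t)\asymp t^{-\gamma}$ for $t\ge1$. The same holds for \eqref{km}, for each $\lambda\in(0,1)$.
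\end{theorem}
\begin{proof}
\emph{Step 1: the curve.} Choose $q>1$ and $\alpha$ with $G_m(q)<\gamma$ and $q^{1-m}<\alpha<\gamma$. By \eqref{sign},
$$\sigma:=\min\bigl\{\gamma-q/2,\ \gamma/\alpha-1,\ (\gamma-q/2)q^{m-1}-(1-\gamma)\bigr\}>0.$$
Note that $2\gamma>1+\sigma$. Put
$$t_k:=\exp(q^k),\qquad\theta_k:=t_k^{-1/2},\qquad b_k:=t_{k-1}^\alpha,\qquad A_k:=t_k^{1/2}t_{k-1}^{-\gamma}=t_{k-1}^{-(\gamma-q/2)}.$$
Then $b_{k+m}/t_k\to+\infty$, the sequence $(A_k)$ decreases, and
\begin{equation}\label{param}
A_k\le b_k^{-\sigma},\qquad\theta_kA_k\le b_k^{-1-\sigma},\qquad A_{k+m}\le t_k^{\gamma-1-\sigma}.
\end{equation}
Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. For $k\ge1$ and $t\ge2$, define
$$r_k(t):=t_k^{1/2}(t_{k-1}+t)^{-\gamma}e^{-t/t_k}\,\varphi(t/b_k)\bigl(1-\varphi(4t/b_{k+m})\bigr).$$
This function is supported in $[b_k,b_{k+m}/2]$, and $0\le r_k\le A_k\le1$. Define $X=(X_0,\dots,X_m)$, with values in $\R\times\mathbb C^m=\R^{2m+1}$, by
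$$X_0(t):=t^{-\sigma/4},\qquad X_j(t):=\sum_{k\equiv j\ (\mathrm{mod}\ m)}r_k(t)e^{\ii\theta_kt}\quad(1\le j\le m).$$
The terms of each sum have disjoint supports. Leibniz's rule and $t_k^{1/2}\le(t_{k-1}+t)^{q/2}$ give, uniformly in $k$,
\begin{equation}\label{deriv}
|r_k^{(l)}(t)|\le Ct^{-l-\sigma},\qquad\theta_k|r_k^{(l)}(t)|\le Ct^{-l-\gamma}e^{-t/(2t_k)}\qquad(l=0,1,2).
\end{equation}
Since $\varphi(t/b_k)$ is the only increasing factor of $r_k$, we also have
\begin{equation}\label{damp}
\dot r_k\le-\theta_k^2r_k+CA_kb_k^{-1}\mathbf 1_{[b_k,2b_k]}.
\end{equation}
For large $k$ and $t\in[t_{k-1},t_k]$, both cutoffs equal $1$, so $|\dot X(t)|\ge\theta_kr_k(t)\ge e^{-1}(2t)^{-\gamma}$. Together with \eqref{deriv} and $\theta_k\to0$, this shows that, as $t\to+\infty$,
\begin{equation}\label{speed}
X(t)\to0,\qquad|\dot X(t)|\asymp t^{-\gamma},\qquad|\ddot X(t)|=o(t^{-\gamma}).
\end{equation}

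\emph{Step 2: the planes are almost nonexpansive.} Fix $t'>t\ge2$. For a curve $Y$, write
$$\Delta Y:=Y(t')-Y(t),\qquad Q(Y):=2\langle\Delta\dot Y,\Delta Y\rangle+|\Delta\dot Y|^2,\qquad\ell:=\min\{1,(t'-t)/t\}.$$
We claim that
\begin{equation}\label{defect}
Q(X_j)\le Ct^{-1-\sigma}\ell^2\qquad(1\le j\le m).
\end{equation}
Suppose first that at most one term of $X_j$, of index $k$, has $t$ or $t'$ in its support. Drop the index from $r_k$ and $\theta_k$, and set $E:=|e^{\ii\theta(t'-t)}-1|\le2(1+\theta t)\ell$. We have $|\Delta X_j|^2=(\Delta r)^2+r(t)r(t')E^2$, and $2\langle\Delta\dot X_j,\Delta X_j\rangle$ is the derivative of this expression under a common shift of $t$ and $t'$. Moreover, $\Delta\dot X_j=\ii\theta\Delta X_j+\Delta(\dot re^{\ii\theta\,\cdot})$. Hence
\begin{align*}
Q(X_j)\le{}&2\bigl[\Delta r\,\Delta\dot r+\theta^2(\Delta r)^2+(\Delta\dot r)^2+\dot r(t)\dot r(t')E^2\bigr]\\
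&+E^2\bigl[\dot r(t)r(t')+r(t)\dot r(t')+2\theta^2r(t)r(t')\bigr].
\end{align*}
By \eqref{deriv}, the first line is at most $C(t^{-1-2\sigma}+t^{-2\gamma})\ell^2$. By \eqref{damp}, the second line is nonpositive if $t>2b_k$. If $t\le2b_k$, then \eqref{damp} and \eqref{param} bound it by
$$C(1+\theta^2b_k^2)A_k^2b_k^{-1}\ell^2\le Cb_k^{-1-2\sigma}\ell^2\le Ct^{-1-\sigma}\ell^2.$$

Suppose now that $t$ and $t'$ lie in the supports of $r_k$ and $r_l$, respectively, with $l\ge k+m$. Then $t'\ge b_l\ge2t$, so $\ell=1$, and
$$Q(X_j)\le2|r_k\dot r_k|(t)+2|r_l\dot r_l|(t')+|\Delta\dot X_j|^2+2|\dot X_j(t')|+2|\dot X_j(t)|A_{k+m}.$$
The first three terms are $O(t^{-1-\sigma})$ by \eqref{deriv}. So is the fourth, because $\theta_lA_l\le b_l^{-1-\sigma}$. By \eqref{param} and \eqref{deriv}, the fifth is at most
$$Ct^{-1-\sigma}\bigl(1+(t/t_k)^{1+\sigma-\gamma}e^{-t/(2t_k)}\bigr)\le Ct^{-1-\sigma}.$$
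This proves \eqref{defect}.

\emph{Step 3: the line absorbs the defect.} The numbers $\Delta X_0$ and $\Delta\dot X_0$ have opposite signs, and $|\Delta\dot X_0|\le|\Delta X_0|$ because $t\ge2$. Therefore
$$Q(X_0)\le-|\Delta X_0||\Delta\dot X_0|\le-c\,t^{-1-\sigma/2}\ell^2.$$
By \eqref{defect}, there is $t_*$ such that $Q(X)\le0$ whenever $t'>t\ge t_*$. This says that the map $X(t)\mapsto X(t)+\dot X(t)$, $t\ge t_*$, is nonexpansive.

After a translation, $D$ contains a ball centered at $0$ of a subspace that we identify with $\R^{2m+1}$. By \eqref{speed}, we may enlarge $t_*$ so that $X(t)$ and $X(t)+\dot X(t)$ lie in this ball for $t\ge t_*$. By the Kirszbraun--Valentine theorem \cite{Valentine}, the map has a nonexpansive extension $\tilde T\colon\H\to\H$. Let $T:=\operatorname{proj}_D\circ\,\tilde T|_D$. Then $T(0)=0$ by continuity, and $x(t):=X(t_*+t)$ solves \eqref{flow} with $\rho(t)\asymp t^{-\gamma}$.

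Finally, \eqref{speed} gives $\|x(t+h)-x(t)\|\asymp t^{-\gamma}$ for each fixed $h>0$ and large $t$. Lemma \ref{sampling} then yields the assertion on \eqref{km}. \qed
\end{proof}

\section{Bounds imposed by the dimension}\label{bounds}

The next theorem shows that, for $m\ge4$, the exponent in Theorem \ref{thm-example} cannot be lowered in dimension $2m+1$.

\begin{theorem}\label{thm-bound}
Let $m\ge1$, $\dim D\le2m+1$, and let $T\colon D\to D$ be nonexpansive with $\Fix T\ne\emptyset$. Then every residual of \eqref{flow} or \eqref{km} satisfies
$$\liminf_{t\to+\infty}t^\gamma\rho(t)=0\quad\text{for all }\gamma<g_m.$$
\end{theorem}

Before the proof, we set up tools that will also serve in Section \ref{four}. By Lemma \ref{sampling}, it suffices to consider a sequence \eqref{km} in $\R^n$. It converges to a fixed point \cite[Theorem 5.15]{BC}, so after translating and rescaling we have $x_j\to0$ and $|x_0|\le1$. Put $x_j:=x_0$ for $j<0$, write $\nabla g(j):=g(j+1)-g(j)$, and set
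$$u:=\nabla x,\qquad v_j:=|u_j|,\qquad R_j:=|x_j|,\qquad f(j,d):=|x_{j+d}-x_j|.$$
By nonexpansiveness, $R_j$, $v_j$ and $f(j,d)$ are nonincreasing in $j\ge0$, for each $d\ge0$. Summing the standard inequality for averaged operators \cite[Proposition 4.35]{BC} gives
\begin{equation}\label{energy}
\sum_{j\ge t}v_j^2\le CR_t^2,\qquad\sum_{j\ge t}|\nabla u(j)|^2\le Cv_t^2.
\end{equation}
We argue by contradiction, under the following hypothesis.

\begin{assumption}\label{hyp}
There is $\gamma\in(1/2,1)$ such that $v_j\ge j^{-\gamma}$ for all large $j$. A number $\delta$ with $0<\delta<(1-\gamma)/20$ is fixed.
\end{assumption}

In this section and the next, the times $t,t',\dots$ and the scales $s,s'$ are large powers of two. Let $I_t:=[2t,3t)\cap\mathbb Z$, and let $\M_t[g]$ be the mean of $g$ over $I_t$. Let $\Sc_t$ be the set of powers of two in $[t^{1/2-2\delta},t^{\gamma+\delta}]$.

A \emph{kernel of scale $s$} is a sequence $(k_j)_{j\in\mathbb Z}$ with $|k_j|\le C_Ns^{-1}(1+|j|/s)^{-N}$ for all $N$. Its multiplier is $\sum_jk_je^{-\ii j\omega}$, $|\omega|\le\pi$. If $\Psi$ is smooth and supported in $[-8,8]$, then $\Psi(s\omega)$ is the multiplier of a kernel of scale $s$, with constants $C_N$ controlled by the derivatives of $\Psi$.

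Fix a smooth, even, real function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $L_s$ and $W_s$ be the convolutions with multipliers
$$\chi(s\omega)\qquad\text{and}\qquad(\chi(s\omega)-\chi(2s\omega))\mathbf 1_{\omega>0}.$$
The second multiplier is supported in $[1/(2s),2/s]$. Define
$$w_s:=W_su\colon\mathbb Z\to\mathbb C^n,\qquad\text{so that}\qquad L_su-L_{2s}u=2\re w_s.$$
Each of $W_sx$, $sL_su$, $sw_s$ and $s^2\nabla w_s$ is the convolution of $x$ with a kernel of scale $s$ and zero sum.

For a kernel of scale $s\le8t^{\gamma+\delta}$, the entries with $|j|>t/2$ have total mass $O(t^{-N})$ for every $N$. Since $x$ is bounded and $2R_t\ge v_t\ge t^{-\gamma}$, these tails are absorbed in all the estimates below, and we omit them. In particular, for such $s$,
\begin{equation}\label{pointwise}
|w_s|+s|\nabla w_s|+s^{-1}|W_sx|+s^{-1}|x-L_sx|\le Cv_t\quad\text{on }[3t/2,+\infty).
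\end{equation}

Call $t$ \emph{regular} if $v_{4t}\ge t^{-\delta}v_t$. The first lemma says that, at a regular time, one frequency band carries a substantial part of the velocity.

\begin{lemma}\label{carrier}
Under Assumption \ref{hyp},
\begin{equation}\label{decomp}
\M_t\Bigl[\bigl|u-2\re\textstyle\sum_{s\in\Sc_t}w_s\bigr|\Bigr]\le C(t^{-2\delta}v_t+t^{-\gamma-\delta}).
\end{equation}
If $t$ is large and regular, there are $s\in\Sc_t$ and a set $E\subset I_t$ with at least $ct/\log t$ elements on which $|w_s|\ge cv_{4t}/\log t$.
\end{lemma}
\begin{proof}
With $s_0:=\min\Sc_t$ and $s_1:=2\max\Sc_t$, the difference in \eqref{decomp} is $(u-L_{s_0}u)+L_{s_1}u$. We have $|L_{s_1}u|\le C/s_1$. By \eqref{energy} and the Cauchy--Schwarz inequality, $\M_t[|u-u(\cdot-j)|]\le C|j|v_t/\sqrt t$ for $|j|\le t$. Hence $\M_t[|u-L_{s_0}u|]\le Cs_0v_t/\sqrt t$, which gives \eqref{decomp}.

For regular $t$, the right side of \eqref{decomp} is $o(v_{4t})$, whereas $|u|\ge v_{4t}$ on $I_t$. Thus $\sum_{s\in\Sc_t}|w_s|\ge v_{4t}/4$ on at least half of $I_t$. Since $\Sc_t$ has $O(\log t)$ elements, the pigeonhole principle gives $s$ and $E$. \qed
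\end{proof}

The second lemma says that each band moves in a plane, and that separated bands move in orthogonal planes. We write $a\cdot b:=\sum_ia_ib_i$ for the \emph{bilinear} product on $\mathbb C^n$. Two scales are \emph{separated} if the larger is at least $8$ times the smaller.

\begin{lemma}\label{orth}
Let Assumption \ref{hyp} hold, and let $t\le t'$, $s\in\Sc_t$ and $s'\in\Sc_{t'}$. Denote by $\M_{t,t'}$ the mean over $(h,h')\in I_t\times I_{t'}$.
\begin{enumerate}
\item[(i)] We have $\M_t[|w_s\cdot w_s|]\le C/(ts)$. If $s$ and $s'$ are separated, then
$$\M_{t,t'}\bigl[|w_s(h)\cdot w_{s'}(h')|+|w_s(h)\cdot\overline{w_{s'}(h')}|\bigr]\le C/(ts').$$
\item[(ii)] With $\Lambda:=8\max\Sc_t$, we have $\M_{t,t'}[|w_s(h)\cdot L_\Lambda x(h')|]\le CR_t^2/t$.
\item[(iii)] Let $t'=t$, $a\in\{w_s,s\nabla w_s\}$ and $b\in\{w_{s'},s'\nabla w_{s'}\}$. Then $\M_t[|a\cdot b|]\le Cv_t^2t^{\gamma+\delta-1}$. If $s$ and $s'$ are separated, the same bound holds for $a\cdot\bar b$. If they are not, $\M_t[|\nabla(a\cdot\bar b)|]\le Cv_t^2/t$.
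\end{enumerate}
\end{lemma}
\begin{proof}
In (ii), write $s'$ for $\Lambda$. Multiply the products in (i) and (iii) by $ss'$, and the product in (ii) by $s$. For fixed $d=h'-h$, each of them takes the form
$$g(h)=\sum_{i,j}k_ik'_j\;x_{h-i}\cdot x_{h+d-j},$$
where $k$ and $k'$ are kernels of scales $s$ and $s'$. Let $J_d:=\{h\in I_t:h+d\in I_{t'}\}$, and let $V$ be the total variation of $g$ on the $t/2$-neighborhood of $J_d$. Apart from tails, only indices at least $t$ occur there. In the identity
$$2x_{h-i}\cdot x_{h+d-j}=R_{h-i}^2+R_{h+d-j}^2-|x_{h-i}-x_{h+d-j}|^2,$$
each term on the right is monotone in $h$. Hence $V\le CR_t^2\le C$. In (iii) we have $d=0$ and both kernels have zero sum, so only the last term contributes. It is at most $v_t^2|i-j|^2$, and therefore $V\le Cv_t^2\max\{s,s'\}^2$. This proves the last assertion of (iii).

Let $s_*:=\min\{s,s'\}$. In all the other assertions, the sum of the supports of the two multipliers lies in $\{1/4\le s_*|\omega|\le4\}$. Take a smooth $\Theta$ equal to $1$ on $\{1/4\le|\xi|\le4\}$ and supported in $\{1/8\le|\xi|\le8\}$. Let $k''$ be the kernel of scale $s_*$ with multiplier $\Theta(s_*\omega)/(s_*(e^{\ii\omega}-1))$. Then
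$$g=s_*\,k''*\nabla g.$$
For finitely supported $x$ this follows by taking Fourier transforms, and for bounded $x$ by dominated convergence. Consequently,
$$\sum_{h\in J_d}|g(h)|\le Cs_*V.$$
Taking $t'=t$ and $d=0$ gives the bounds on $\M_t$. Summing over the at most $2t'$ values of $d$ with $J_d\ne\emptyset$, and dividing by $tt'$, gives the bounds on $\M_{t,t'}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-bound}]
Suppose that the conclusion fails. After increasing $\gamma$, Assumption \ref{hyp} holds with $\gamma<g_m$. By \eqref{sign} and compactness, we can take $\delta$ so small that, with $\kappa:=1-\gamma-\delta$,
\begin{equation}\label{star}
\gamma-(\tfrac12-3\delta)q\le(1-\delta)\,\kappa\,q^{1-m-\delta}\quad\text{for all }q\in[1,3].
\end{equation}
Choose an integer $K$, and then an integer $M$, so large that
\begin{equation}\label{KM}
(m+\delta)(1-3/K)\log M>m\log(3^mM).
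\end{equation}
Let $N$ be a large integer. We consider the times $2^i$ with $N<i\le MN$.

\emph{Step 1: grouping the times by frequency.} Give the index $i$ the weight $\log(i/(i-1))$, which is the measure of $(i-1,i]$ with respect to $d\xi/\xi$. The total weight is $\log M$. The nonnegative numbers $\log_2(v_{2^i}/v_{2^{i+2}})$ add up to at most $CMN$, and they exceed $\delta N$ when $2^i$ is not regular. Hence the nonregular indices have total weight $O(1/N)$, and we discard them.

For each remaining $i$, let $s=2^{\sigma_i}$ and $E_i$ be given by Lemma \ref{carrier}. Then $(\frac12-2\delta)i\le\sigma_i\le i$. For some $r$, the indices with $\sigma_i\equiv r$ or $r+1$ modulo $K$ have weight at most $(2/K)\log M$, and we discard them too. The indices left have weight at least $(1-3/K)\log M$. Their values $\sigma_i$ fall into blocks of $K-2$ consecutive integers, and we group the indices into \emph{classes} accordingly. Indices from different classes have separated scales.

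\emph{Step 2: finding $m+1$ classes that interact.} Define the intervals
$$P_i:=\bigl[(\gamma i-\sigma_i)/\kappa,\ i\bigr].$$
By \eqref{star} with $q=1$, we have $(i-1,i]\subset P_i$. Consider a class with smallest index $a$, largest index $b$ and weight $\log q$. Then $b\ge q(a-1)$, so for large $N$
$$a\ge\sigma_a\ge\sigma_b-K\ge(\tfrac12-2\delta)q(a-1)-K\ge(\tfrac12-3\delta)qa.$$
Thus $q\le3$, and \eqref{star} shows that $P_a$ contains $((a-1)q^{1-m-\delta},a-1]$. Adding the intervals $(i-1,i]$, we see that the $P_i$ of this class cover a subset of $[3^{-m}N,MN]$ of measure at least $(m+\delta)\log q$.

We sum over the classes. By \eqref{KM}, the total exceeds $m$ times the measure of $[3^{-m}N,MN]$. Hence some point belongs to $P_{i_0}\cap\dots\cap P_{i_m}$, where $i_0<\dots<i_m$ lie in different classes. With $t_k:=2^{i_k}$ and $s_k:=2^{\sigma_{i_k}}$, this gives
\begin{equation}\label{clique}
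t_l^\gamma/s_l\le t_k^{1-\gamma-\delta}\quad\text{for all }0\le k,l\le m.
\end{equation}

\emph{Step 3: counting dimensions.} Pick $h_k\in E_{i_k}$ uniformly and independently, and set $e_k:=w_{s_k}(h_k)/|w_{s_k}(h_k)|$. By Lemma \ref{carrier}, Lemma \ref{orth}(i) and \eqref{clique}, the expectations of $|e_k\cdot e_l|$ for $k\le l$, and of $|e_k\cdot\bar e_l|$ for $k<l$, are at most
$$C(MN)^4\,\frac{t_k^\gamma t_l^\gamma}{t_ks_l}\le C(MN)^42^{-\delta N}.$$
This tends to $0$ as $N\to+\infty$. Hence, for some choice of the points, the unit vectors $e_0,\bar e_0,\dots,e_m,\bar e_m$ have an invertible Hermitian Gram matrix. This is impossible in $\mathbb C^n$ with $n\le2m+1$. \qed
\end{proof}

\section{Domains of dimension at most four}\label{four}

In this section, we show that the five dimensions used in Theorem \ref{thm-example} for $m=2$ are needed.

\begin{theorem}\label{thm-four}
Let $\dim D\le4$, and let $T\colon D\to D$ be nonexpansive with $\Fix T\ne\emptyset$. Then every steady residual of \eqref{flow} or \eqref{km} satisfies $\liminf_{t\to+\infty}t^\gamma\rho(t)=0$ for all $\gamma<1$. In particular, no residual has an order smaller than $1$.
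\end{theorem}

Suppose that the theorem fails. With the notation of Section \ref{bounds}, we then have a sequence in $\R^4$ that satisfies Assumption \ref{hyp} and $v_{2t}\ge t^{-o(1)}v_t$. We keep these hypotheses throughout the section. All large times are regular. We write $A\lessapprox B$ for $A\le t^{o(1)}B$, and $A\approx B$ if also $B\lessapprox A$. Call $t$ \emph{full} if
$$\sum_{s\in\Sc_t}\M_t[|w_s\cdot e|]\ge t^{-\delta}v_t\quad\text{for every unit vector }e\in\R^4.$$
The first lemma shows that, at a time that is not full, the sequence follows a circle.

\begin{lemma}\label{circle}
If $t$ is large and not full, there are $h\in I_t$ and real numbers $p\gtrapprox t^{1/2-2\delta}$ and $A\approx v_tp$ such that
$$|f(h,d)-A\sin(\pi d/p)|\lessapprox t^{-\delta/6}A\quad\text{for all integers }d\in[0,p].$$
\end{lemma}
\begin{proof}
\emph{Step 1: choice of a window.} Let $e$ be a unit vector that violates fullness, and let $s$ and $E$ be given by Lemma \ref{carrier}. Put
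$$H:=\lceil st^{\delta/6}\rceil,\qquad a:=w_s/v_t,\qquad b:=s\nabla a,\qquad z:=\sum_{s'\in\Sc_t}w_{s'}/v_t.$$
Let $z_0$ be the part of the last sum with $s/4\le s'\le4s$. By \eqref{pointwise}, the norms of $a,b,z,z_0$ are $\lessapprox1$ on $[3t/2,+\infty)$. Define the sequence
\begin{align*}
\eta:={}&\sum_{y,y'\in\{a,b,z\}}|y\cdot y'|+\sum_{y\in\{a,b,z\}}|y\cdot e|+|(z-z_0)\cdot\bar a|\\
&+|u/v_t-2\re z|+H\sum_{y\in\{a,b,z_0\}}|\nabla(y\cdot\bar a)|.
\end{align*}
Since $b$ is the convolution of $a$ with a kernel of scale $s$, we have $\M_t[|b\cdot e|]\le C\M_t[|a\cdot e|]+Cs/t$. Together with the choice of $e$, Lemma \ref{orth}(iii) and \eqref{decomp}, this gives $\M_t[\eta]\lessapprox t^{-\delta}$. Averaging over $E\cap[2t,3t-H]$, we find $h$ in this set such that, with $J:=[h,h+H)\cap\mathbb Z$,
$$\eta(h)+\frac1H\sum_{j\in J}\eta(j)\lessapprox t^{-\delta}.$$
In particular, $|a|^2$, $b\cdot\bar a$ and $z_0\cdot\bar a$ have total variation $\lessapprox t^{-\delta}$ on $[h,h+H]$. Since $h\in E$, we have $|a|\approx1$ there.

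\emph{Step 2: $b$ and $z$ are almost multiples of $a$.} At a point of $J$, let $y\in\{b,z\}$ and $y':=y-(y\cdot\bar a)a/|a|^2$. We claim that $|y'|\lessapprox\sqrt\eta$. This is clear if $\eta\ge\frac1{10}\min\{|a|,|a|^2\}$.

Otherwise, let $e'\in\R^4$ be a unit vector orthogonal to $e$, $\re a$ and $\im a$. The Hermitian products between the unit vectors $a/|a|$, $\bar a/|a|$ and $e$ have modulus at most $1/10$. These vectors therefore form a well-conditioned basis of the orthogonal complement of $e'$ in $\mathbb C^4$. We have $y'\cdot\bar a=0$ and $|y'\cdot a|+|y'\cdot e|\lessapprox\eta$. Hence $y'=\tau e'+y''$ with $\tau\in\mathbb C$, $y''\cdot e'=0$ and $|y''|\lessapprox\eta$. Finally, $|\tau^2+y''\cdot y''|=|y'\cdot y'|\lessapprox\eta$, which proves the claim.

Let $\zeta$ and $\xi$ be the values at $h$ of $b\cdot\bar a/|a|^2$ and $z_0\cdot\bar a/|a|^2$. Both have modulus $\lessapprox1$. The claim, Step 1 and the Cauchy--Schwarz inequality give
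\begin{equation}\label{linear}
\frac1H\sum_{j\in J}\Bigl(|b(j)-\zeta a(j)|+|u_j/v_t-2\re(\xi a(j))|\Bigr)\lessapprox t^{-\delta/2}.
\end{equation}
Since $|u_j|\approx v_t$ on $J$, it follows that $|\xi|\approx1$.

\emph{Step 3: solving the recursion.} With $\mu:=1+\zeta/s$, estimate \eqref{linear} gives
$$\sum_{j\in J}|a(j+1)-\mu a(j)|\lessapprox t^{-\delta/3}.$$
As $|a|$ has total variation $\lessapprox t^{-\delta}$, this forces $H\bigl||\mu|-1\bigr|\lessapprox t^{-\delta/3}$. We may therefore replace $\mu$ by $\mu/|\mu|=e^{\ii\omega}$, where $|\omega|\lessapprox1/s$. Thus $|a(h+j)-e^{\ii j\omega}a(h)|\lessapprox t^{-\delta/3}$ for $0\le j\le H$.

Put $K_d:=\sum_{0\le j<d}e^{\ii j\omega}$. Summing, and using \eqref{linear} again, we get for $0\le d\le H$
\begin{equation}\label{summed}
\Bigl|\sum_{0\le j<d}a(h+j)-K_da(h)\Bigr|+\Bigl|\frac{x_{h+d}-x_h}{v_t}-2\re(\xi K_da(h))\Bigr|\lessapprox st^{-\delta/6}.
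\end{equation}
The sum on the left equals $(W_sx(h+d)-W_sx(h))/v_t$, which is $O(s)$ by \eqref{pointwise}. Hence $|K_d|\lessapprox s$ for all $d\le H$. Since $|K_d|\ge2d/\pi$ when $d|\omega|\le\pi$, we obtain $|\omega|\approx1/s$.

Set $p:=2\pi/|\omega|$. Then $p\approx s$, $p\le H$, and $|K_d|=\sin(\pi d/p)/\sin(\pi/p)$ for $0\le d\le p$. For $\tau\in\mathbb C$ we have $|2\re(\tau a)|^2=2|\tau|^2|a|^2+2\re(\tau^2a\cdot a)$, and $|a(h)\cdot a(h)|\lessapprox t^{-\delta}$. So \eqref{summed} gives the result with $A:=\sqrt2\,v_t|\xi||a(h)|/\sin(\pi/p)$. \qed
\end{proof}

The period of this circle can hardly grow, so a full time must occur soon.

\begin{lemma}\label{next}
For every large $t$ there is a full time $t^*\ge t$ with $(t^*)^{1/2-3\delta}\le R_t/v_t$.
\end{lemma}
\begin{proof}
By \eqref{energy}, $R_t/v_t\gtrapprox t^{1/2}$, so we can take $t^*=t$ if $t$ is full. Otherwise, let $h$, $p=p(t)$ and $A$ be given by Lemma \ref{circle}. Taking $d=\lfloor p/2\rfloor$ and using $f(h,d)\le2R_t$, we get $p(t)\lessapprox R_t/v_t$.

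Suppose that $2t$ is not full either, with data $h',p',A'$. We claim that $p'\le(1+t^{-\delta/7})p$. Let $d:=\lfloor p\rfloor$. Since $h'>h$, monotonicity and the triangle inequality give
$$f(h',kd)\le kf(h,d)\lessapprox t^{-\delta/6}v_t\,kd\qquad(k\ge1).$$
If $p'\ge2p$, choose $k$ with $p'/4\le kd\le p'/2$. This yields $A'\lessapprox t^{-\delta/6}A'$, which is absurd. If $p<p'<2p$, then $k=1$ yields $\sin(\pi d/p')\lessapprox t^{-\delta/6}$ with $1/3\le d/p'\le1$, and the claim follows.

Consequently, if none of $t,2t,4t,\dots,t'$ is full, then
$$(t')^{1/2-2\delta-o(1)}\le p(t')\le2p(t)\lessapprox R_t/v_t.$$
Such a run is therefore finite, and the first full time after $t$ satisfies the stated bound. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-four}]
Let $t$ be large and full, $\Lambda:=8\max\Sc_t$ and $t'\ge t$. We apply fullness in the direction of the real vector $L_\Lambda x(h')$ and average over $h'\in I_{t'}$. By Lemma \ref{orth}(ii),
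$$\M_{t'}[|L_\Lambda x|]\le C\,\frac{t^\delta\log t}{t\,v_t}R_t^2\le\frac12R_t^2.$$
Together with \eqref{pointwise} at time $t'$, this gives
\begin{equation}\label{square}
R_{4t'}\le\tfrac12R_t^2+C\Lambda v_{t'}\quad\text{for all }t'\ge t.
\end{equation}
Let $t''\ge8t$ be the first power of two with $R_{t''}\le R_t^2$. Then $R_{t''}\le C\Lambda v_{t''/8}$. Indeed, if $t''=8t$, this holds because $\Lambda v_t\ge1$. Otherwise $R_{t''/2}>R_t^2$, and it follows from \eqref{square} with $t'=t''/8$.

Hence $R_{t''}/v_{t''}\le t^{\gamma+\delta}(t'')^{o(1)}$. Lemma \ref{next}, applied at $t''$, gives a full time $t^*\ge t''$ such that
$$R_{t^*}\le R_t^2\qquad\text{and}\qquad t^*\le t^\nu,\qquad\text{where }\nu:=\frac{\gamma+\delta}{1/2-4\delta}<2.$$
Start from a large full time $t_0$ with $R_{t_0}<1$, and iterate this step. The resulting times $t_k$ satisfy
$$t_0^{-\gamma\nu^k}\le t_k^{-\gamma}\le v_{t_k}\le2R_{t_k}\le2R_{t_0}^{2^k}.$$
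Since $\nu<2$, this fails for large $k$. \qed
\end{proof}

\section{Applications}\label{appl}

We first collect the consequences for the number $\gamma(D)$ defined in the introduction.

\begin{theorem}\label{main}
Let $n:=\dim D\ge1$.
\begin{enumerate}
\item[(i)] If $n\le4$, then $\gamma(D)=1$. If $n\ge5$, then $\gamma(D)\le2^{-1/3}$.
\item[(ii)] If $n=2m+1\ge9$, then $\gamma(D)=g_m$.
\item[(iii)] If $5\le n<+\infty$, then $g_{\lfloor n/2\rfloor}\le\gamma(D)\le\hat g_{\lfloor(n-1)/2\rfloor}$. If $n=+\infty$, then $\gamma(D)=1/2$.
\end{enumerate}
The same holds if $\gamma(D)$ is defined through \eqref{km}, for any fixed $\lambda\in(0,1)$.
\end{theorem}
\begin{proof}
For $\epsilon>0$, the scalar curve $Y(t)=t^{-\epsilon}$ satisfies $Q(Y)\le0$ for $t'>t\ge1+\epsilon$. As in Step 3 of the proof of Theorem \ref{thm-example}, it produces residuals of order $1+\epsilon$. So $\gamma(D)\le1$ for every $n\ge1$. The bound $\gamma(D)\ge1/2$ follows from \eqref{half} and from the first inequality in \eqref{energy}, which holds in any dimension. The other assertions follow from Theorems \ref{thm-example}, \ref{thm-bound} and \ref{thm-four} and Lemma \ref{constants}. \qed
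\end{proof}

We now turn to the regularized system \eqref{tik}, with residual $\rho_\beta(t):=\|z(t)-T(z(t))\|$. We use the following estimate from \cite[Proposition 2.6]{BotNguyen}. Let $F\colon\H\to\H$ be monotone and Lipschitz with a zero. Let $\varepsilon$ be positive and $C^1$, with $\varepsilon(t)\to0$ and $\Gamma(t):=\exp\int_0^t\varepsilon\to+\infty$. Then the solutions of $-\dot z=F(z)+\varepsilon z$ satisfy
\begin{equation}\label{BN}
\|\dot z(t)\|\le\frac{C}{\Gamma(t)}\Bigl(1+\int_0^t|\dot\varepsilon(\tau)|\Gamma(\tau)\,d\tau\Bigr).
\end{equation}

\begin{theorem}\label{thm-tik}
Let $0<\beta<1$. For a nonexpansive operator $T\colon D\to D$ with $\Fix T\ne\emptyset$, a point $x_0\in D$ and an anchor $y\in D\setminus\Fix T$, consider the property
\begin{equation}\label{wins}
\rho_\beta(t)\le\rho(t)\quad\text{for all large }t.
\end{equation}
\begin{enumerate}
\item[(i)] Let $\dim D=2m+1\ge9$. If $\beta>g_m$, then \eqref{wins} holds for some $(T,x_0,y)$. If $\beta<g_m$, it holds for none.
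\item[(ii)] If $\dim D\ge5$ and $\beta>2^{-1/3}$, then \eqref{wins} holds for some $(T,x_0,y)$ with $\rho$ steady. If $\dim D\le4$, it holds for none with $\rho$ steady.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite[Proposition 4 and Theorem 1]{PV}, $z(t)$ stays in $D$ and converges strongly to $\operatorname{proj}_{\Fix T}(y)$. We place the origin at $y$ and apply \eqref{BN} with $F=\operatorname{Id}-T\circ\operatorname{proj}_D$ and $\varepsilon(t)=(1+t)^{-\beta}$. Since $\varepsilon\Gamma\to+\infty$ and $\dot\varepsilon/\varepsilon^2\to0$, l'H\^opital's rule gives $\|\dot z(t)\|=o(\varepsilon(t))$. Then \eqref{tik} yields
$$t^\beta\rho_\beta(t)\to d_{\Fix T}(y)>0.$$
Hence \eqref{wins} implies $\liminf_{t\to+\infty}t^\beta\rho(t)>0$, and the negative assertions follow from Theorems \ref{thm-bound} and \ref{thm-four}. For the positive ones, apply Theorem \ref{thm-example} with $\hat g_m<\gamma<\beta$, taking $m=2$ in (ii), and set $y:=x_0$. \qed
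\end{proof}

\section{Conclusions and final remarks}

We have determined the slowest power law that the residual of \eqref{flow} can follow, as an infimum of exponents, in dimensions one to four and in every odd dimension from nine on. In the latter case, the same exponent decides when the Tikhonov-like regularization \eqref{tik} can have the smaller residual at all large times. Theorems \ref{thm-bound} and \ref{thm-four} improve \eqref{half} along a sequence of times. They do not give a better bound at every time.

Three questions remain open. First, in dimensions five and seven, and in even dimensions from six on, we have only the estimates of Theorem \ref{main}(iii). In dimension five they read $3/4\le\gamma(D)\le2^{-1/3}$, and by Lemma \ref{constants} their gap is $o(1/n)$ for large $n$. Second, we do not know whether the order $g_m$ itself occurs in dimension $2m+1$. Third, we do not know whether steadiness can be removed from Theorem \ref{thm-four}. Without it, Theorem \ref{thm-bound} gives the conclusion for $\gamma<3/4$.

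\end{document}
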